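\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\ATE}{ATE}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\title{How sparse can a network be and still control for unobservables?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
This paper determines what a fragmented network reveals about the average treatment effect when confounders are unobserved and links are asymptotically homophilic. No giant component is needed. With unknown link function and covariate density, the population effect can be estimated consistently if and only if the mean degree is at least $n^{-o(1)}$, and at a polynomial rate if the mean degree is a positive constant. When expected degrees are equal and there are at most four confounders, I obtain the exact minimax exponent at every mean degree. It is $(1-\omega)/2$, where $\omega$ is a harmonic measure determined by overlap and by the tail of component sizes. Root-$n$ estimation becomes possible strictly below the percolation threshold, and that threshold is exactly where it becomes possible under every degree of overlap.
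\end{abstract}

\section{Introduction}

Friends resemble each other, including in traits that no survey records. \citet{starck} builds a method of causal inference on this observation. In his model of \textit{asymptotic homophily}, people grow more selective as the population grows, so that connected individuals have nearly the same confounders. When degrees stay bounded, his estimators average over growing neighborhoods in the giant component. They require such a component to exist, and they target the average effect among its members. \medskip

Many networks have no giant component. A survey may reach a small share of the population, or record only the strongest ties. If people sort on a single trait, such as ability, a bounded-range version of the model has no giant component at any bounded degree. The researcher then sees many small groups. Treatment is almost randomized within each of them, but a fixed share of people are connected to nobody with the opposite treatment, and these people are not representative. It is not clear whether the Average Treatment Effect (ATE) can be learned at all, nor whether percolation is a real requirement or only a device of proof. \medskip

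The paper answers both questions. First, the ATE of the whole population, isolated individuals included, can be estimated at a polynomial rate at every positive mean degree $m$. This holds in any dimension and without knowledge of the link function or the covariate density. I find the leading term of the best exponent as $m\to0$, and show that consistency is lost exactly when $m$ is polynomially small in $n$. \medskip

The main result gives the exact minimax exponent at every $m$, when expected degrees are equal and the dimension is at most four. The network enters through one number, the rate $\zeta$ at which the probability of belonging to a large component decays. If propensity scores lie in $[a,1-a]$, a simple estimator without tuning parameters is root-$n$ consistent when
\[
e^{-\zeta}>1-a,
\]
that is, when component sizes have a heavier tail than the wait for a treated individual. When the inequality is reversed, every estimator loses a power of $n$. The loss is given by the probability that a planar Brownian motion started at zero hits $[a,1-a]$ before it leaves an explicit convex set. \medskip

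The reason is that $r$ people with a common propensity score $p$ provide unbiased estimates of polynomials of degree $r$ in $p$, while the ATE calls for the weight $1/p$. Combining components of all sizes gives access to functions that are holomorphic on a complex neighborhood of $[a,1-a]$. This neighborhood expands as the network thins out, and the transition occurs when it reaches the pole of $1/p$.

\paragraph{Related literature}

The model is that of \citet{starck}, who does not study networks without a giant component or give lower bounds for sparse networks. \citet{auerbach}, \citet{johnsson} and \citet{zeleneev} use many links per person to learn about latent types, and \citet{veitch} assume that the network yields consistent predictions of treatments and outcomes. Here a typical person is connected to a bounded number of others, even indirectly. \medskip

Small components resemble grouped data \citep{arkhangelsky} and short panels, in which average effects are generally only bounded \citep{chernozhukov} and Chebyshev approximation gives short intervals \citep{davezies}. Polynomial approximation and moment matching go back to \citet{lepski} and \citet{cai}. \citet{zeng} and \citet{tan} apply them to the ATE with many observed covariate cells. The closest work in method concerns population recovery \citep{moitra, psw, pw}, where complex analysis also reveals a transition to the parametric rate. The role of harmonic measure in analytic continuation is classical \citep{trefethen}. \medskip

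These statistical results concern independent observations. Components of a geometric network are dependent, and their shapes carry information on which of them lie close together. Much of the work below goes into a lower bound that holds for the entire observed network.

\section{Controlling for unobservables with a fragmented network}

\subsection{Notation and baseline assumptions}

The draws $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\ldots,n$, are i.i.d. The researcher observes the binary treatment $T_i$, the outcome $Y_i=Y_i(T_i)$, and a link matrix $W$. The covariates $X_i$ are unobserved. To set boundary effects aside, they have a density $f$ on the flat torus $\R^d/\mathbb Z^d$, $d\ge1$. Write $p(x)=\PP[T_i=1\vert X_i=x]$ and $\mu_t(x)=\E[Y_i(t)\vert X_i=x]$. The target is $\ATE=\int(\mu_1-\mu_0)f$. The letters $c$ and $C$ denote positive constants whose values may change.

\begin{assumption}[Causal inference and smoothness]\label{ass} \ \\
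a) $(Y_i(0),Y_i(1))$ is independent of $T_i$ given $X_i$, and $\lvert Y_i(t)\rvert\le1$. \\
b) $p(x)\in I=[a,1-a]$ for all $x$, where $0<a<1/2$. \\
c) $f$, $p$, $\mu_0$, $\mu_1$ and their derivatives up to a fixed order $L\ge2$ are bounded by $b$.
\end{assumption}

\subsection{Network formation}

Links follow the regular form of asymptotic homophily:
\[
W_{ij}=1\iff \eta_{ij}\le g(s\Vert X_i-X_j\Vert).
\]
The shocks $\eta_{ij}=\eta_{ji}$ are i.i.d. uniform and independent of everything else, and $s=s_n$ measures selectivity. The link function $g:[0,\infty)\to[0,1]$ is fixed and nonincreasing, with bounded support normalized by $\sup\{u:g(u)>0\}=1$. With $\bar g=\int_{\R^d}g(\Vert y\Vert)\,dy$, the expected degree at $x$ is asymptotically
\[
m(x)=ns^{-d}\,\bar g\,f(x).
\]

\begin{definition}[Minimax exponent]
For $m>0$ and $B\ge1$, let $\mathcal P_n$ be the set of models with link function $g$ that satisfy Assumption \ref{ass} and $m\le m(x)\le Bm$ for all $x$. An exponent $\gamma$ is attainable if, for every $b$, some estimator satisfies
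\[
\sup_{\mathcal P_n}\PP\big[\lvert\widehat\ATE-\ATE\rvert>n^{-\gamma}\big]\to0 .
\]
The supremum of the attainable exponents is denoted by $\gamma^*$.
\end{definition}

The case $B=1$ is that of equal expected degrees, or equivalently a uniform density. To describe it locally, apply the link rule with $s=1$ to a Poisson process of intensity $m/\bar g$ on $\R^d$, with a node added at the origin. Let $\mathcal C$ be the component of the origin and $\pi_r=\PP[\lvert\mathcal C\rvert>r]$. The percolation threshold $m_c$ is the infimum of the $m$ for which $\mathcal C$ is infinite with positive probability. It is infinite when $d=1$.

\begin{lemma}\label{lem:zeta}
a) The limit $\zeta(m)=\lim_{r\to\infty}-r^{-1}\ln\pi_r$ exists and is finite. \\
b) $0\le\zeta(m')-\zeta(m)\le\ln(m/m')$ whenever $m'<m$. \\
c) $\zeta(m)\le-\ln(1-e^{-cm})$, and $\zeta(m)\ge m-1-\ln m$ if $m<1$. \\
d) $\zeta(m)>0$ if and only if $m<m_c$.
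\end{lemma}

Below, I describe estimators of $\E[Y_i(1)]$. Exchanging the treatment arms and subtracting gives $\widehat\ATE$.\footnote{To simplify the proofs, estimators are computed on a random subsample whose size is Poisson with mean $n-n^{2/3}$, capped at $n$, with $n$ and $m$ rescaled accordingly. Ratios with a zero denominator are set to zero.}

\subsection{Consistency without a giant component}

An induced path is a sequence of distinct individuals $(v_0,\ldots,v_r)$ in which consecutive members, and no others, are linked. Let $P_r$ count these paths. Let $P_r^+$ count the pairs made of such a path and a friend of $v_r$ outside it. Let $A_r$ be the sum of $Y_{v_1}$ over the induced paths in which $v_1,\ldots,v_r$ are all treated. \medskip

Up to an unknown geometric factor $c_r$, the statistic $A_r/(nm^r)$ estimates $\int f\mu_1\alpha^r$, where $\alpha(x)=m(x)p(x)/m$. The factor can be estimated from the network by a telescoping product, as in approximate counting \citep{jerrum}. The estimator is
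\begin{equation}\label{eq:path}
\sum_{r=1}^R Q_r\frac{A_r}{nm^r\hat c_r},\qquad \hat c_r=\prod_{j=0}^{r-1}\frac{P_{j+1}}{P_j^+},\qquad \sum_{r=1}^RQ_ru^r=1-\frac{\mathrm{Ch}_R(u)}{\mathrm{Ch}_R(0)},
\end{equation}
where $\mathrm{Ch}_R$ is the Chebyshev polynomial of degree $R$ for the interval $[a,B(1-a)]$, in which $\alpha$ lies. Put
\[
\kappa=\frac{B(1-a)}{a},\qquad \tau_\kappa=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]

\begin{theorem}[Consistency]\label{thm:general}
Let $d\ge1$ and $B\ge1$. \\
a) Let $m=m_n$ be bounded. The ATE can be estimated consistently, uniformly over $\mathcal P_n$ and for every $b$, if and only if $m_n=n^{-o(1)}$. In that case, let
\[
R=\left\lfloor\frac{\ln n}{\max\{\ln(1/m_n),0\}+C_1}\right\rfloor
\]
with $C_1$ large enough. The estimator (\ref{eq:path}) then satisfies $\lvert\widehat\ATE-\ATE\rvert\le6e^{-\tau_\kappa R}$ with probability tending to one, uniformly over $\mathcal P_n$. \\
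b) For every fixed $m>0$, $\gamma^*>0$. As $m\to0$,
\[
\gamma^*=\frac{\tau_\kappa}{\ln(1/m)+O(1)} .
\]
\end{theorem}

The leading term depends on neither the link function nor the dimension. Poor overlap and unequal degrees affect it in the same way, through $\kappa$. The theorem also applies above the percolation threshold, where it recovers the population effect rather than the effect in the giant component.

\subsection{The best rate at a given mean degree}

\subsubsection{Comparison groups}

Let $\mathcal N_r$ be the set of individuals whose component has more than $r$ members. For $i\in\mathcal N_r$, let $i_1,\ldots,i_r$ be the first $r$ other people reached by a breadth-first search from $i$, with ties broken at random. Consider
\begin{equation}\label{eq:series}
\sum_{r=0}^R\frac1{\lvert\mathcal N_r\rvert}\sum_{i\in\mathcal N_r}T_iY_i\,q_r(T_{i_1},\ldots,T_{i_r}).
\end{equation}
Each term of a series is estimated from the people for whom it can be computed. This is the randomized truncation of \citet{rhee}, with the network choosing where to truncate. The expansion $1/p=\sum_r(1-p)^r$ suggests
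\begin{equation}\label{eq:simple}
q_r(t_1,\ldots,t_r)=\prod_{j=1}^r(1-t_j),\qquad R=\infty .
\end{equation}

\begin{theorem}[Root-$n$ estimation]\label{thm:rootn}
Let $B=1$, $d\le4$, and $\zeta(m)<\zeta_a$, where $\zeta_a=-\ln(1-a)$. The estimator (\ref{eq:series})--(\ref{eq:simple}) satisfies $\widehat\ATE-\ATE=O_P(n^{-1/2})$ uniformly over $\mathcal P_n$.
\end{theorem}

\subsubsection{The minimax exponent}

For complex $z$ and $\zeta>0$, define
\[
\chi(z)=\min_{p\in I}\left\{\frac{\lvert z\rvert^2}{p}+\frac{\lvert1-z\rvert^2}{1-p}\right\},\qquad \Omega_\zeta=\{z:\chi(z)<e^\zeta\}.
\]
The set $\Omega_\zeta$ is the union over $p\in I$ of the discs with center $p$ and radius $\sqrt{(e^\zeta-1)p(1-p)}$. It contains the origin exactly when $\zeta>\zeta_a$. In that case, let $\omega(\zeta,a)\in(0,1)$ be the harmonic measure of $I$ in $\Omega_\zeta\setminus I$ at the origin: the probability that planar Brownian motion started at $0$ hits $I$ before leaving $\Omega_\zeta$. For $\zeta\le\zeta_a$, put $\omega(\zeta,a)=0$.

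\begin{theorem}[Exact exponent]\label{thm:main}
For every $d\ge1$, $B\ge1$ and $m>0$,
\[
\gamma^*\le\frac{1-\omega(\zeta(m),a)}2 .
\]
Equality holds if $B=1$ and $d\le4$. Every smaller exponent is then attained by an estimator of the form (\ref{eq:series}) that uses no knowledge of $g$ or $m$.
\end{theorem}

The inequality covers estimators that use the whole graph and know $g$, $s$, $f$ and $p$. Since $L$ is arbitrary, additional derivatives do not help.

\begin{corollary}[The two thresholds]\label{cor}
Let $B=1$ and $d\le4$. There is $m^*(a)\in(0,\infty)$ such that $\gamma^*=1/2$ if and only if $m\ge m^*(a)$. It satisfies $m^*(a)\le(1-a)m_c$, and $m^*(a)\uparrow m_c$ as $a\downarrow0$. Root-$n$ estimation is possible for every $a$ if and only if $m\ge m_c$.
\end{corollary}

A researcher who can bound the propensity score may therefore do without a giant component. One who assumes only that some bound exists cannot be sure of the usual rate below $m_c$. For a numerical example, take $a=0.1$ and $m=0.6$. By Lemma \ref{lem:zeta} c), root-$n$ estimation is then impossible for every link function and dimension.

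\begin{remark}
When $B>1$ or $d>4$, Theorems \ref{thm:general} and \ref{thm:main} bound $\gamma^*$ on both sides and determine it to leading order as $m\to0$. They do not give its exact value at a fixed $m$.
\end{remark}

\appendix
\refstepcounter{section}
\section*{Appendix A: Proofs}

With probability tending to one, a sample of size $n$ contains a Poisson sample of mean size $n-n^{2/3}$ and is contained in one of mean size $n+n^{2/3}$. I use the first for estimation and the second for impossibility results. This multiplies $n$ and $m$ by $1+o(1)$, and I keep the same symbols. For fixed $m$ and $\eps>0$, Lemma \ref{lem:zeta} gives $ce^{-(\zeta+\eps)r}\le\pi_r\le Ce^{-(\zeta-\eps)r}$ for all $r$ and all large $n$. \medskip

Distances are measured after rescaling the torus by $s$, so links have length at most one and nodes have intensity $m(x)/\bar g$. Arguments of $f$, $p$ and $\mu_t$ stay in the original units. Divide the rescaled torus into equal cubic \textit{cells} of diameter between $1/4$ and $1/2$. If $Z_\nu$ depends only on what lies within distance $C(1+r)$ of cell $\nu$, then
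\begin{equation}\label{eq:var}
\V\Big[\sum_\nu Z_\nu\Big]\le C(1+r)^d\sum_\nu\E[Z_\nu^2].
\end{equation}
I also use the Mecke formula \citep[Theorem 4.4]{last}. It states that the mean of a sum over $j$-tuples of distinct nodes is the integral, against the $j$-fold intensity, of the mean summand when $j$ nodes are added to the process.

\subsection{Lemma \ref{lem:zeta}}

\begin{proof}
Let $\Delta$ be the ball of radius $1/8$ centered at $\frac34e_1$, on which $g\ge g(7/8)>0$. Starting at the origin, repeatedly look for a friend of the current node $y$ in $y+\Delta$. The regions searched are disjoint, so
\begin{equation}\label{eq:pilow}
\pi_r\ge(1-e^{-cm})^r .
\end{equation}

Part a) uses concatenation, as in \citet{kunz}. Let $b_k=\PP[\lvert\mathcal C\rvert\ge k]$, and let $h_k$ be the probability that the origin is the leftmost node of some connected set of $k$ nodes. Let every node in a component of size at least $k$ send a unit mass to the leftmost of the first $k$ nodes of its breadth-first search. By stationarity, the origin receives mass $b_k$ on average. It receives at most the number $N$ of nodes within distance $k$, so
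\[
b_k\le Ck^dh_k+\E[N;N>Ck^d].
\]
For large $C$, the last term is at most $b_k/2$ by (\ref{eq:pilow}) and the Poisson tail bound. Thus $h_k\ge cb_k/k^d$.

With positive probability the origin has a friend in $\Delta$; take the leftmost one. The configurations to its right and to the left of the origin are independent and unexplored. Hence $b_{k+l}\ge ch_kh_l\ge cb_kb_l/(kl)^d$. A nonnegative sequence $u_k$ with $u_{k+l}\le u_k+u_l+C\ln(k+l)$ has a finite limit $u_k/k$ \citep{hammersley}, which proves a).

For b), retain each node with probability $m'/m$. This shrinks $\mathcal C$, but keeps the first $r$ other nodes of the search with probability $(m'/m)^r$. For c), use (\ref{eq:pilow}) and the branching process bound $\pi_r\le\PP[\mathrm{Poisson}(rm)\ge r]$. For d), $\zeta$ vanishes above $m_c$, and at $m_c$ by b). For $m<m_c$ and $d\ge2$, \citet{kupper} prove that $\lvert\mathcal C\rvert$ has an exponential tail when $g$ has bounded support. For $d=1$ this holds because no link crosses a gap longer than one.
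\end{proof}

\subsection{Theorem \ref{thm:general}: the estimator}

\begin{proof}
Suppose $m=m_n=n^{-o(1)}$, so that $R\to\infty$. Run a random walk of $r$ steps with step density $g(\Vert\cdot\Vert)/\bar g$. Let $c_r$ be the probability that the link rule connects no two nonconsecutive points. Restricting the steps to $\Delta$ shows that $c^r\le c_r\le1$.

The functions $f$ and $p$ are Lipschitz and bounded below. The Mecke formula, centered at $v_1$ in the case of $A_r$, gives for $r\le R$
\begin{align*}
\E[P_r]&=nc_r\,(1+O(R^2/s))\textstyle\int f(x)m(x)^r\,dx,\\
\E[P_r^+]&=nc_r\,(1+O(R^2/s))\textstyle\int f(x)m(x)^{r+1}dx,\\
\E[A_r]&=nc_rm^r\big(\textstyle\int f\mu_1\alpha^r+O(B^rR^2/s)\big).
\end{align*}

Next, each of these statistics that involves $r+1$ nodes has variance at most $nC^{r+1}m^r$. To see this, let $N_\nu$ be the number of nodes in cell $\nu$. Let $I_\nu(j)$ count its ordered $j$-tuples of distinct nodes that span at most $2j$ links. Given positions, pairs in a cell are linked independently with probability at least $g(1/2)$, so a tuple qualifies with probability at most $Ce^{-cj^2}$. Writing $(N)_j$ for the falling factorial,
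\[
\E[I_\nu(j)^2]\le Ce^{-cj^2}\E[(N_\nu)_j^2]\le Ce^{-cj^2}(Cmj)^j\le(C'm)^j .
\]
A counted tuple that starts in a given cell visits one of at most $C^r$ sequences of cells. If a sequence visits cell $\nu$ exactly $j_\nu$ times, at most $\prod_\nu I_\nu(j_\nu)$ counted tuples follow it, and these factors are independent. By Minkowski's inequality, the contribution of a starting cell has second moment at most $(Cm)^{r+1}$. There are $O(n/m)$ cells, so (\ref{eq:var}) gives the variance bound.

Put $e_n=(n\min\{m,1\}^R)^{-1/2}+s^{-1}$. Since $s\ge cn^{1/d}$, the choice of $R$ gives $e_n\le Ce^{-C_1R/(2d)}$. Take $C_1$ large. By Chebyshev's inequality and a union bound, with probability at least $1-2^{-R}$,
\[
\Big\lvert\frac{\hat c_r}{c_r}-1\Big\rvert+\Big\lvert\frac{A_r}{nm^r\hat c_r}-\int f\mu_1\alpha^r\Big\rvert\le C^Re_n\qquad(1\le r\le R).
\]
For large $n$, the base $C$ depends on neither $b$ nor $C_1$.

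Finally, $\sum_r\lvert Q_r\rvert\le C^R$, and $\lvert\sum_rQ_r\alpha^r-1\rvert\le1/\cosh(R\tau_\kappa)$. The error in each arm is therefore at most $2e^{-\tau_\kappa R}+C^{2R}e_n\le3e^{-\tau_\kappa R}$. This proves the positive part of a) and the lower bounds on $\gamma^*$ in b). The converse statements are proved in Section \ref{sec:end}.
\end{proof}

\subsection{Theorem \ref{thm:rootn} and attainability in Theorem \ref{thm:main}}

Throughout this subsection, $B=1$ and $d\le4$.

\begin{lemma}\label{lem:series}
Let $q_r(t_1,\ldots,t_r)=\operatorname{Re}\int\prod_{j\le r}h_z(t_j)\,\sigma(dz)$, where $\sigma$ is a complex measure of total variation at most $M$. Suppose that the $h_z$ are affine and that, for a fixed $\xi>0$,
\begin{equation}\label{eq:h}
p\lvert h_z(1)\rvert^2+(1-p)\lvert h_z(0)\rvert^2\le e^{-\xi}\qquad(p\in I).
\end{equation}
Put $F(p)=\sum_{r\ge0}q_r(p,\ldots,p)$. If $R=O(\ln n)$ and $n\pi_R\ge n^c$, then (\ref{eq:series}) differs from $\int\mu_1\,pF(p)\,dx$ by
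\begin{equation}\label{eq:err}
O_P\Big(M\Big[n^{-1/2}\sum_{r\le R}(1+r)^de^{-\xi r/2}\pi_r^{-1/2}+e^{-\xi R/2}\Big]\Big),
\end{equation}
uniformly over $\mathcal P_n$.
\end{lemma}

\begin{proof}
Write the $r$-th term as $U_r/V_r$, where $V_r=\lvert\mathcal N_r\rvert$ has mean $n\pi_r$. By the Mecke formula,
\[
\beta_r=\frac{\E[U_r]}{\E[V_r]}=\int\mu_1(x)p(x)\,\E\big[q_r(p(x+y_1),\ldots,p(x+y_r))\big]dx .
\]
Here the offsets satisfy $\Vert y_j\Vert\le r/s$, and their joint law is invariant under $y\mapsto-y$. The first-order Taylor term therefore has mean zero. Since $\lvert h_z\rvert\le e^{-\xi/2}$ on $I$ and the slopes are bounded, setting the offsets to zero changes $\beta_r$ by at most $CMr^4e^{-\xi r/2}s^{-2}$. Thus $\sum_{r\le R}\beta_r$ is within $CM(s^{-2}+e^{-\xi R/2})$ of $\int\mu_1pF(p)$, and $s^{-2}=O(n^{-1/2})$.

Let $V_{r\nu}$ be the part of $V_r$ in cell $\nu$. By (\ref{eq:pilow}) and the Poisson tail bound,
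\[
\E[V_{r\nu}^2]\le C(1+r)\E[V_{r\nu}]+\E[N_\nu^2;N_\nu>C(1+r)]\le C'(1+r)\pi_r .
\]
By (\ref{eq:var}), $V_r\ge n\pi_r/2$ for all $r\le R$ with probability tending to one. Given positions and links, treatments are independent, so (\ref{eq:h}) bounds the $L^2$ norm of each summand of $U_r-\beta_rV_r$ by $2Me^{-\xi r/2}$. Hence $U_r-\beta_rV_r$ has mean zero and variance at most $Cn(1+r)^{d+1}M^2e^{-\xi r}\pi_r$. Divide by $n\pi_r/2$ and sum over $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rootn}]
Apply the lemma with $h(t)=1-t$, $M=1$, $\xi=\zeta_a$ and $R=\lceil\ln n/\zeta_a\rceil$. Then $pF(p)=1$. Because $\zeta<\zeta_a$, we have $n\pi_R\ge n^c$ and the sum in (\ref{eq:err}) is bounded. The terms with $r>R$ have expected absolute sum at most $\sum_{r>R}(1-a)^r=O(1/n)$.
\end{proof}

The next lemma supplies both the optimal weights and the least favorable propensity score.

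\begin{lemma}\label{lem:conf}
Let $\zeta>\zeta_a$. There are $0<\tau_0<\tau_1$ with $\tau_0/\tau_1=1-\omega(\zeta,a)$, and a $2\pi$-periodic holomorphic map $J$ from $\{\lvert\im\vt\rvert<\tau_1\}$ onto $\Omega_\zeta$ with $J(\R)=I$. Its only zeros modulo $2\pi$ are simple zeros at $\pm i\tau_0$. For each integer $k$, some holomorphic function $C_k$ on $\Omega_\zeta$ satisfies $C_k(J(\vt))=\cos k\vt$.
\end{lemma}

\begin{proof}
The function $\chi$ is a partial minimum of a jointly convex function. Thus $\Omega_\zeta$ is bounded, convex and invariant under conjugation, and $\Omega_\zeta\setminus I$ is conformally an annulus. Let $J$ map the cylinder $\{0<\im\vt<\tau_1\}/2\pi\mathbb Z$ conformally onto it, with the lower boundary corresponding to $I$. Translate so that $J(i\tau_0)=0$. The harmonic function $\im J^{-1}/\tau_1$ has boundary values $0$ on $I$ and $1$ on $\partial\Omega_\zeta$. Hence $\tau_0/\tau_1=1-\omega$.

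Since $\im J\to0$ at the real axis, Schwarz reflection extends $J$ with $J(\bar\vt)=\overline{J(\vt)}$. Conjugation of $\Omega_\zeta\setminus I$ induces an anticonformal automorphism of the cylinder that preserves both ends and fixes $i\tau_0$. This must be $\vt\mapsto-\bar\vt$, so $J$ is even. The extended map is proper from the doubled cylinder to $\Omega_\zeta$ and has degree two, with fibers $\{\vt,-\vt\}$. Every even periodic holomorphic function therefore factors through it.
\end{proof}

\begin{proof}[Proof of attainability in Theorem \ref{thm:main}]
Fix a small $\eps>0$ and put $\zeta^+=\max\{\zeta(m),\zeta_a\}$. Suppose first that a number $\tilde\zeta\ge\zeta_a$ in $[\zeta^+-\eps,\zeta^+]$ is given. Take $R=\lfloor\ln n/(\tilde\zeta+3\eps)\rfloor$ and $\xi=\tilde\zeta-\eps$. Since $\pi_r\ge ce^{-(\tilde\zeta+2\eps)r}$, we have $n\pi_R\ge n^c$, and (\ref{eq:err}) is $O_P(Mn^{-1/2+O(\eps)})$. If $\tilde\zeta=\zeta_a$, the choice $h(t)=1-t$ finishes the argument.

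Otherwise, apply Lemma \ref{lem:conf} to $\tilde\zeta$ and set
\[
F(z)=\frac1z\Big(1-\frac{C_k(z)}{\cosh k\tau_0}\Big),\qquad k=\Big\lceil\frac{\ln n}{2\tau_1}\Big\rceil .
\]
This function is holomorphic on $\Omega_{\tilde\zeta}$ and bounded there by $Ce^{k(\tau_1-\tau_0)}$. On $I$ it is real and satisfies $\lvert pF(p)-1\rvert\le2e^{-k\tau_0}$.

It remains to write $F$ as in Lemma \ref{lem:series}. For $z\in\partial\Omega_\xi$, let $p_*$ minimize $\psi(p)=\lvert z\rvert^2/p+\lvert1-z\rvert^2/(1-p)$ over $I$, so that $\psi(p_*)=e^\xi$. Define an affine function by
\[
h_z(1)=e^{-\xi}\,\frac{\bar z}{p_*},\qquad h_z(0)=e^{-\xi}\,\frac{1-\bar z}{1-p_*}.
\]
The left side of (\ref{eq:h}) equals $e^{-2\xi}[\psi(p_*)-(p-p_*)\psi'(p_*)]$. This is at most $e^{-\xi}$ by the first-order condition for $p_*$. Moreover $h_z(z)=1$. With $h_z'$ the slope, $1-h_z(p)=h_z'(z-p)$, and so
\[
\frac1{z-p}=h_z'\sum_{r\ge0}h_z(p)^r\qquad(p\in I).
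\]
By Cauchy's formula, the measure $\sigma(dz)=F(z)h_z'\,dz/(2\pi i)$ on $\partial\Omega_\xi$ represents $F$, with $M\le Ce^{k(\tau_1-\tau_0)}$. The total error is
\[
O_P\big(e^{-k\tau_0}+Mn^{-1/2+O(\eps)}\big)=O_P\big(n^{-(1-\omega(\tilde\zeta,a))/2+O(\eps)}\big),
\]
and $\omega(\tilde\zeta,a)\le\omega(\zeta(m),a)$ because $\Omega_{\tilde\zeta}\subset\Omega_{\zeta(m)}$.

To choose $\tilde\zeta$ from the data, take $r=\lfloor\sqrt{\ln n}\rfloor$. The variance bound for $V_r$ shows that $-r^{-1}\ln(V_r/n)$ converges in probability to $\zeta(m)$. Subtract $\eps/3$, round down to a multiple of $\eps/3$, and take the maximum with $\zeta_a$. With probability tending to one, the result is one of at most two admissible constants, and the bound holds for each.
\end{proof}

\subsection{Models that the network cannot tell apart}

Let $J_z$, for $z$ in a finite set of labels containing $1$, be fixed $2\pi$-periodic functions that are positive on $\R$ and sum to one. Assume that, for a fixed $\eta>0$, they are holomorphic on $\lvert\im\vt\rvert\le\tau+\eta$ and
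\begin{equation}\label{eq:H}
\min_{\vt'\in\R}\sum_z\frac{\lvert J_z(\vt)\rvert^2}{J_z(\vt')}\le\Gamma\qquad(\lvert\im\vt\rvert\le\tau+\eta),
\end{equation}
where $\Gamma>1$. Let $\vt(x)$ solve $d\vt/dx=c_0J_1(\vt)$, with $c_0=\int_0^{2\pi}d\vt/J_1(\vt)$. Then $\vt(x+1)=\vt(x)+2\pi$. \medskip

Consider a homogeneous Poisson network on the torus, with mean degree $\bar m_n$ and an expected number of nodes of order $n$. A node whose first covariate is $x$ receives the label $Z_i=z$ with probability $J_z(\vt(x))$. Its outcome $Y_i\in\{-1,1\}$ has mean
\begin{equation}\label{eq:mu}
\tfrac\delta2\cos(k\vt(x)+\phi)
\end{equation}
if $Z_i=1$, and mean zero otherwise. Let $\PP_\phi$ be the law of $(W,Z,Y)$.

\begin{proposition}\label{prop}
Fix $\eps\in(0,1)$ and let $N_0=\lceil2/\eps\rceil$. Then $\sup_{\phi,\phi'}\TV(\PP_\phi,\PP_{\phi'})\to0$ in each of the following cases. \\
(i) $\bar m_n\to\bar m>0$, $\tau$ and $\Gamma$ are fixed, $\ln\Gamma<\zeta(\bar m)$, $\delta=n^{-\eps}$, and $k=\lceil\ln n/(2\tau)\rceil$. \\
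(ii) $\bar m_n\le n^{-\eps}$, $e^{2\tau}=n^{1/d}$, $\Gamma\le Ce^{2\tau}$, $\delta=1$, and $k=N_0+2d$.
\end{proposition}

It is convenient to generate (\ref{eq:mu}) in two stages. Each node is independently \textit{sensitive} with probability $\delta$. A sensitive node with label $1$ has mean outcome $\frac12\cos(k\vt(x)+\phi)$, and every other outcome is a fair sign. I refer to $(Z_i,Y_i)$ as the \textit{mark} of node $i$. Put
\[
\ell=\lceil\ln^2n\rceil,\qquad K=\ell^3,\qquad k_0=\lfloor(\ln n)^{1/3}\rfloor .
\]
In both cases $k\le\ell$, $k\tau=O(\ln n)$, and $\ell^5\sqrt\Gamma/s\to0$. The first step is a bound for a few groups of nodes at unknown locations.

\begin{lemma}\label{lem:mix}
Take $S\le\ell$ nodes, at most $N_0$ of them sensitive, with offsets $\lvert y_i\rvert\le\ell^4/s$. Divide them into $r$ nonempty groups, and give the groups distinct, uniformly random indices in $\{1,\ldots,K\}$. A node in a group with index $j$ has first covariate $x_0+j/K+y_i$. For large $n$, the law $Q_\phi$ of the marks satisfies
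\[
\sum\frac{(Q_{\phi'}-Q_\phi)^2}{Q_\phi}\le K^{9r}e^{-2k\tau}\Gamma^S .
\]
\end{lemma}

\begin{proof}
Suppose first that $r=1$. At location $x$, and with $\vt_i=\vt(x+y_i)$, the marks have probability
\[
G_\phi(x)=2^{-S}\prod_iJ_{Z_i}(\vt_i)\prod_{i\text{ sensitive},\,Z_i=1}\big(1+\tfrac12Y_i\cos(k\vt_i+\phi)\big).
\]
This is periodic and holomorphic on a strip of fixed width, where it is bounded by $e^{C\ell}$. Its Fourier series shows that the grid average $Q_\phi$ is within $e^{-cK}$ of $\int_0^1G_\phi$. Since $Q_\phi\ge c^\ell$, this error contributes $o(e^{-2k\tau})$ to the sum.

If no sensitive node has label $1$, the integral does not depend on $\phi$. Otherwise let $i_0$ be the first such node and change variables to $\vt=\vt_{i_0}$. Then $J_1(\vt_{i_0})\,dx=d\vt/c_0$, so no pole is created. The other angles are $\vt_i=\Phi_i(\vt)$, where $\Phi_i$ is the flow of the field $c_0J_1$ for time $y_i-y_{i_0}$. By (\ref{eq:H}), $\lvert J_z\rvert\le\sqrt\Gamma$. Hence $\Phi_i(\vt)-\vt$ is periodic, holomorphic, and $o(1/\ell)$ on $\lvert\im\vt\rvert\le\tau$.

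Expand the cosines into exponentials. This gives at most $3^{N_0}$ terms, each of the form $e^{iu(k\vt+\phi)}$, with $u$ an integer, times a bounded periodic holomorphic function free of $\phi$. Terms with $u=0$ cancel between $\phi$ and $\phi'$. For the others, move the contour to $\im\vt=\tau\operatorname{sign}(u)$. Using symmetry under conjugation,
\begin{equation}\label{eq:shift}
\Big\lvert\int_0^1(G_{\phi'}-G_\phi)\Big\rvert\le C2^{-S}e^{-k\tau}\int_0^{2\pi}\prod_{i\ne i_0}\lvert J_{Z_i}(\Phi_i(v+i\tau))\rvert\,dv .
\end{equation}
For each $v$, let $\vt'$ be the minimizer in (\ref{eq:H}) at $v+i\tau$. Some grid point has all its angles within $C/K$ of $\vt'$, so
\[
Q_\phi\ge cK^{-1}2^{-S}\prod_{i\ne i_0}J_{Z_i}(\vt').
\]
Cauchy's estimate for the derivatives gives $\sum_z\lvert J_z(\Phi_i(v+i\tau))\rvert^2/J_z(\vt')\le\Gamma(1+o(1/\ell))$. Square (\ref{eq:shift}), apply Jensen's inequality, divide by $Q_\phi$ under the integral, and sum over marks and over $i_0$. The result is at most $CKe^{-2k\tau}\Gamma^S$.

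Now let $r$ be arbitrary. For a partition $\Pi$ of the groups, let $Q^\Pi_\phi$ be the law in which the groups of each block share one uniform index, independently across blocks. Inclusion--exclusion gives
\[
Q_\phi=\frac1{(K)_r}\sum_\Pi\lambda_\Pi K^{\lvert\Pi\rvert}Q_\phi^\Pi,\qquad\sum_\Pi\lvert\lambda_\Pi\rvert=r!,
\]
where the $\lambda_\Pi$ are the M\"obius coefficients of the partition lattice. Likelihood ratios between $\phi'$ and $\phi$ are at most $3^{N_0}$. Changing one block at a time and using the case $r=1$,
\[
\sum(Q_{\phi'}^\Pi-Q_\phi^\Pi)^2/Q_\phi^\Pi\le Cr^2Ke^{-2k\tau}\Gamma^S .
\]
Any assignment of indices can be made injective by moving each index at most $r$ steps modulo $K$. This changes the log probability of the marks by at most $Cr(S+kN_0)/K\le C$. Thus $Q_\phi^\Pi\le CK^rQ_\phi$. The triangle inequality now bounds the sum in the lemma by $C(r!K^r)^2K^r\,r^2Ke^{-2k\tau}\Gamma^S$, which suffices since $r\le\ell$.
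\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The data are a random labeling of the multiset $D$ of isomorphism types of marked components. It suffices to compare the laws of $D$. The plan is to shuffle the surroundings of the sensitive nodes among $K$ locations. This alters only small components, whose numbers are then shown to be uninformative. \medskip

\noindent\textbf{Step 1: Sheets.} Identify points of the rescaled torus that differ by a multiple of $(s/K)e_1$. Let $\Xi$ be the set of projections of the sensitive nodes on the quotient. Join points of $\Xi$ at distance at most $\ell^3$, and call the resulting connected sets \textit{classes}.

Sensitive nodes have intensity $O(n^{-\eps})$. The expected number of them with $N_0$ others within projected distance $N_0\ell^3$ is at most $n^{1-\eps N_0+o(1)}\to0$. With probability tending to one, there are therefore at most $C\delta n$ classes, each with at most $N_0$ points. Condition on such a $\Xi$ from now on.

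For a class $A$, let $\varrho_A(x)$ be the distance from the projection of $x$ to $A$. The sets $\{\varrho_A\le6\ell^2\}$ are disjoint. Each consists of $K$ disjoint translates of one set of diameter at most $\ell^4$, which I call \textit{sheets}. For $t\le\ell$, a \textit{$t$-shuffle} of $A$ permutes the sheets, moving only the nodes with $\varrho_A\le3t\ell$. Nodes keep their sensitivity and their shocks $\eta_{ij}$, and links are recomputed. Given all projected positions, sensitivities and shocks, the nodes choose among their $K$ possible positions independently and uniformly. A shuffle is a bijection of this finite uniform space. \medskip

\noindent\textbf{Step 2: Clean levels.} Call a component \textit{ordinary} if it has at most $k_0$ nodes and none is sensitive. Call $t$ \textit{clean} for $A$ if, after every $t$-shuffle, each node with $\lvert\varrho_A-3t\ell\rvert\le1$ lies in a component of at most $k_0$ nodes. Such a component is too far from $\Xi$ to contain a sensitive node, so it is ordinary.

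Cleanliness depends only on the nodes in the shell $\lvert\varrho_A-3t\ell\rvert\le\ell$. It is therefore independent across $t$. There are $K^2$ pairings of an inner with an outer sheet, and each gives a homogeneous Poisson configuration on the shell. So $t$ fails to be clean with probability at most $K^2\ell^Ce^{-ck_0}=o(1)$. With probability at least $1-Cn2^{-\ell}$, every class has a clean level. Let $t(A)$ be the first.

A $t$-shuffle preserves the cleanliness or uncleanliness of every level $t'$. For $t'=t$ this holds by definition. For $t'>t$ the shell does not move, and for $t'<t$ its sheets move rigidly. Hence $t(A)$ is invariant. Let $\mathcal O$ be the orbit of the unmarked configuration under all $t(A)$-shuffles. Given $\mathcal O$, the configuration is obtained from a fixed representative by independent uniform shuffles, one per class.

A non-ordinary component has no node with $\lvert\varrho_A-3t(A)\ell\rvert\le1$. It therefore either moves rigidly or stays in place, and it remains a component. Write
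\[
D=D_1+D_2+N.
\]
Here $D_1$ consists of the non-ordinary components inside the sets $\{\varrho_A\le3t(A)\ell\}$, and $N$ of the ordinary components that meet some set $\{\varrho_A\le4\ell^2\}$. The remaining components, in $D_2$, are unaffected by the shuffles and contain no sensitive node. Given $\mathcal O$, the multiset $D_2$ is independent of $D_1$, and its law does not depend on $\phi$. \medskip

\noindent\textbf{Step 3: The components in $D_1$.} Suppose that the components of $D_1$ belonging to $A$ contain $S_A$ nodes and occupy $r_A$ sheets. Given $\mathcal O$, their marks are independent across classes and, if $S_A\le\ell$, are distributed as in Lemma \ref{lem:mix}. The Kullback--Leibler divergence between the two conditional laws of $D_1$ is then at most
\begin{equation}\label{eq:KL}
e^{-2k\tau}\sum_AK^{9r_A}\Gamma^{S_A}.
\end{equation}
In case (ii) every node is sensitive, so $D=D_1$ and $S_A\le N_0$. Then (\ref{eq:KL}) is at most $n^{1+o(1)}e^{-2\tau(k-N_0)}=n^{-1+o(1)}$, and the proof is complete.

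From now on consider case (i). I claim that
\begin{equation}\label{eq:BK}
\E\big[K^{9r_A}\Gamma^{S_A}\,\big\vert\,\Xi\big]\le\big(K^9\E[\Gamma^{\lvert\mathcal C\rvert}]\big)^{N_0}\exp\big(\ell^C\,\E[w(\lvert\mathcal C\rvert)]\big),
\end{equation}
where $w(j)=K^9\Gamma^j\mathbf 1(j>k_0)$. Restrict the graph to $\{\varrho_A\le3\ell^2\}$. Components without sensitive nodes contribute a factor of at most $\prod(1+w(\text{size}))$. Expand this product. Its $j$-th term is at most $1/j!$ times a sum over ordered $j$-tuples of nodes in distinct such components. Apply the Mecke formula to this sum.

Now explore the nonsensitive Poisson nodes in turn from each sensitive node and then from each of the $j$ added nodes. After each exploration, the unreached nodes form a thinned Poisson process. The next explored set is thus stochastically no larger than an independent copy of $\mathcal C$. Since $w$ is increasing, summing over $j$ gives (\ref{eq:BK}).

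As $\ln\Gamma<\zeta(\bar m)$, we have $\E[\Gamma^{\lvert\mathcal C\rvert}]\le C$ and $\E[w(\lvert\mathcal C\rvert)]\le CK^9e^{-ck_0}$. So (\ref{eq:BK}) is $n^{o(1)}$. By Markov's inequality, all $S_A$ are at most $\ell$ with probability tending to one. Also, (\ref{eq:KL}) has mean at most $\delta n^{o(1)}\to0$. By Pinsker's inequality, the two laws of $(\Xi,D_1,D_2)$ are $o(1)$ apart in total variation. \medskip

\noindent\textbf{Step 4: The components in $N$.} Given $\Xi$, the law of $N$ does not depend on $\phi$. Let $N'$ be a conditionally independent draw from this law. By Step 3, the two laws of $D'=D_1+D_2+N'$ are $o(1)$ apart. It remains to show that $D$ and $D'$ are close for each $\phi$.

There are at most $k_02^{k_0^2}C^{k_0}=n^{o(1)}$ marked types $H$ of ordinary components. Let $\rho_H$ be the expected number, per unit volume, of components with the same unmarked graph in the network of nonsensitive nodes. Types with $\rho_H=0$ do not occur. Every marking has probability at least $c^{k_0}=n^{-o(1)}$, at any location.

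The count $N_H$ is a sum of independent contributions from the classes. Each contribution is at most the number of nodes in a set of volume at most $\ell^C$. In the Mecke formula, conditioning on a given component only thins the other nodes, so each contribution has second moment at most $n^{o(1)}\rho_H$. Therefore
\begin{equation}\label{eq:NN}
\E\big[\lvert N_H-N_H'\rvert\,\big\vert\,\Xi\big]\le n^{o(1)}\sqrt{\delta n\rho_H}.
\end{equation}

Let $\mathcal F$ record $\Xi$, $N'$, and all nodes in the sets $\{\varrho_A\le5\ell^2\}$ with their marks and mutual shocks. It determines $D_1$ and $N$. I bound the cost of adding one component to $D_2$, in the spirit of \citet{rollin}. The set $O=\{\min_A\varrho_A\ge6\ell^2\}$ covers a fraction $1-o(1)$ of the torus. Let $M_H$ count the components of type $H$ contained in $O$. If $H$ has $j$ nodes and nonsensitive nodes have intensity $\theta$, put
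\[
\Lambda_H=\frac{\theta^j}{j!}\int_{O^j}\PP[x_1,\ldots,x_j\text{ form a marked copy of }H]\prod_{i\le j}\prod_v\big(1-g(\Vert x_i-v\Vert)\big)\,dx,
\]
where $v$ runs over the existing nodes. For any bounded $\Psi$, the Mecke formula gives
\begin{equation}\label{eq:mecke}
\E[M_H\Psi(D_2)\vert\mathcal F]=\E[\Lambda_H\Psi(D_2+H)\vert\mathcal F].
\end{equation}
In particular, $M_H$ and $\Lambda_H$ have the same conditional mean $\bar\Lambda_H\ge n^{1-o(1)}\rho_H$.

Both variables are sums of cell contributions with range $O(k_0)$. Each contribution has second moment at most $n^{o(1)}$ times its mean. For $M_H$ this follows as it did for $N_H$. For $\Lambda_H$, a sum over the $j^{j-2}$ spanning trees bounds each contribution by $C^j$. By (\ref{eq:var}), both conditional variances are at most $n^{o(1)}\bar\Lambda_H$. Replacing $M_H$ and $\Lambda_H$ by their mean in (\ref{eq:mecke}) yields
\[
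\TV(D_2,\,D_2+H\,\vert\,\mathcal F)\le n^{o(1)}/\sqrt{n\rho_H}.
\]
Pass from $N$ to $N'$ one component at a time and use (\ref{eq:NN}). This gives
\[
\TV(D,D')\le o(1)+\sum_Hn^{o(1)}\sqrt\delta\to0 .\qedhere
\]
\end{proof}

\subsection{Impossibility in Theorems \ref{thm:general} and \ref{thm:main}, and Corollary \ref{cor}}\label{sec:end}

Interpret label $1$ as treated and label $0$ as untreated, and delete nodes with any other label. This gives a Poisson sample with $f\propto J_0+J_1$, $p=J_1/(J_0+J_1)$, $\mu_0=0$, and $\mu_1$ as in (\ref{eq:mu}). The functions $f$ and $p$ are fixed and analytic, and $\delta k^L$ is bounded. Assumption \ref{ass} c) therefore holds for some $b$. Since $dx=d\vt/(c_0J_1)$,
\begin{equation}\label{eq:gap}
\ATE=c\,\delta\int_0^{2\pi}\frac{J_0(\vt)+J_1(\vt)}{J_1(\vt)}\cos(k\vt+\phi)\,d\vt .
\end{equation}
Replacing $\phi$ by $\phi+\pi$ reverses the sign. When Proposition \ref{prop} applies, every estimator thus errs by at least $\max_\phi\lvert\ATE\rvert$, with probability at least $1/2-o(1)$, in one of two models.

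\begin{proof}[Proof of the inequality in Theorem \ref{thm:main}]
The class with $B=1$ is contained in the others, so it suffices to treat it. Constant functions $\mu_1=\pm o(n^{-1/2})$ show that $\gamma^*\le1/2$.

Let $\zeta=\zeta(m)>\zeta_a$. Take $J_1=J$ and $J_0=1-J$ from Lemma \ref{lem:conf}, and choose $\tau_0<\tau<\tau+\eta<\tau_1$. The closed strip has compact image in $\Omega_\zeta$, and $J(\R)=I$. Hence (\ref{eq:H}) holds with $\ln\Gamma<\zeta$. By the residue theorem,
\[
\Big\lvert\int_0^{2\pi}\frac{e^{ik\vt}}{J(\vt)}\,d\vt\Big\rvert=\frac{2\pi e^{-k\tau_0}}{\lvert J'(i\tau_0)\rvert}+O(e^{-k\tau}).
\]
Case (i) and (\ref{eq:gap}) give $\gamma^*\le\eps+\tau_0/(2\tau)$. Let $\eps\downarrow0$ and $\tau\uparrow\tau_1$.
\end{proof}

\begin{proof}[Proof of the converse statements in Theorem \ref{thm:general}]
Take $\bar m_n=2Bm$ and $u=(1-\cos\vt)/2$, and set
\[
J_1=\frac{(1-u)a+uB(1-a)}{2B},\qquad J_0=\frac{(1-u)(1-a)+uBa}{2B}.
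\]
A third label, for deleted nodes, has probability $1-J_0-J_1\ge1/2$. Then $p\in I$ and $m(x)=m(1-u+uB)\in[m,Bm]$. Condition (\ref{eq:H}) holds for every $\tau>0$, with $\eta=1$ and $\Gamma=Ce^{2\tau}$.

The function $J_1$ vanishes where $\cos\vt=(\kappa+1)/(\kappa-1)=\cosh\tau_\kappa$. The function $J_0+J_1$ does not vanish there, because $\kappa\ne B$. So the ratio in (\ref{eq:gap}) is a constant plus a nonzero multiple of $1/(\cosh\tau_\kappa-\cos\vt)$. It follows that $\max_\phi\lvert\ATE\rvert=c\,\delta e^{-k\tau_\kappa}$ for all $k\ge1$.

If $m_n$ is not $n^{-o(1)}$, case (ii) applies along a subsequence. There $k$ and $\delta$ are fixed, so uniform consistency is impossible. For fixed small $m$, Lemma \ref{lem:zeta} c) gives $\zeta(2Bm)\ge\ln(1/m)-C$. Case (i) then applies with $2\tau=\ln(1/m)-C'$, and yields $\gamma^*\le\tau_\kappa/(\ln(1/m)-C')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
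By Lemma \ref{lem:zeta}, $\zeta$ is continuous and nonincreasing, with limits $\infty$ at zero and $0$ at infinity. Put $m^*(a)=\sup\{m:\zeta(m)>\zeta_a\}$. The first claim is then Theorem \ref{thm:main}. If $m<m_c<\infty$, parts b) and d) give $\zeta(m)\le\ln(m_c/m)$, so $m^*(a)\le(1-a)m_c$. The remaining claims follow from part d), Theorem \ref{thm:rootn}, and $\zeta_a\downarrow0$ as $a\downarrow0$.
\end{proof}

\end{document}
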